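# Double Sampling Does Not Close the Gap Between Average and Discounted TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian, Chen, Paschalidis and Olshevsky recently proposed an average-reward Temporal Difference (TD) algorithm that samples two independent Markov chains. Their error bound has the same form as the standard bound for discounted TD. We show that no algorithm of this kind can improve their bound, and that a polynomial gap to the discounted setting remains.

Let $\eta$ be their condition number, and let rewards and features be bounded by one. Call a method *plain* if its update uses only the current parameter and the current transitions of $k$ independent chains. Under i.i.d. sampling, the best worst-case asymptotic variance of a plain method is $\frac{2}{(k-1)\eta^4}+O(\eta^{-3})$, while discounted TD achieves $O(\eta^{-3})$ with one chain. The double-chain algorithm is optimal for $k=2$, including the leading constant. Under Markov sampling with mixing time $\tau\ge 2/\eta$, the optimum is $\Theta(\tau(\eta^{-3}+\eta^{-4}/k))$.

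Up to a constant, the i.i.d. lower bound holds even for methods that only need to work when the value function is exactly representable. For linear updates it holds at every horizon and for all stepsizes. Finally, one chain with one auxiliary scalar removes the quartic term and attains the best rate of any estimator.

## 1 Introduction

Discounted TD learning keeps one parameter vector and updates it from one transition at a time. Average-reward TD learning needs more than this. Its fixed-point equation contains a product of two stationary expectations, which a single transition cannot estimate without bias. One can track one of the factors with an auxiliary variable, or one can estimate the two factors from independent chains. This paper determines the statistical cost of each choice.

The first choice goes back to Tsitsiklis and Van Roy [2], and finite-sample analyses were given in [3, 4, 5]. The second was taken by Tian et al. [1]. They define a unique fixed point $\theta^*$ and a condition number $\eta$. For their double-chain algorithm they prove a mean-square error of

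$$\tilde O\big(\tau\,(1+\|\theta^*\|)^2/(\eta^2T)\big) \tag{1}$$

after $T$ steps, where the mixing time $\tau$ is absent under i.i.d. sampling. This has the form of the discounted bound in [6]. They also give a single-chain algorithm with $d$ auxiliary variables, for which their guarantee is weaker.

The norm $\|\theta^*\|$ can be as large as $1/\eta$, so (1) is quartic in $1/\eta$ in the worst case. For discounted TD this worst case comes from the analysis, since a sharper variance estimate gives a cubic rate. It is natural to ask whether (1) can be sharpened in the same way.

Existing lower bounds do not answer this. Minimax and instance-dependent bounds are known for discounted policy evaluation [7, 8] and for Markovian linear stochastic approximation [9]. Arda and Eryilmaz [10] prove a bound for average-reward linear critics that is cubic in the mixing time. These results apply to all estimators, so they cannot detect a cost specific to double sampling.

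The closest ideas come from property elicitation. A statistic defined by a one-sample estimating equation must have convex level sets [11]. Casalaina-Martin et al. [12] showed that extra observations can replace extra variables. Their lower bounds concern whether such a replacement exists. Ours concern its variance when it does exist.

**Table 1.** Worst-case coefficient of $1/N$ in the squared error, where $N$ counts all observed transitions.
(1) Rewards and features are bounded by one, and $\|\theta^*\|$ is not treated as a constant.
(2) The Markov column assumes $\tau\ge2/\eta$. In this column, our entries for algorithms are asymptotic variances.
(3) In the discounted case $\eta=(1-\gamma)\lambda_{\min}(\mathbb E\,\phi\phi^\top)$, as in [1].

| Method | Chains | Auxiliary variables | i.i.d. | Markov |
|---|---|---|---|---|
| Double-chain [1] | 2 | 0 | $\tilde O(\eta^{-4})$ | $\tilde O(\tau\eta^{-4})$ |
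| Best plain method | 1 | 0 | none exists | none exists |
| **Best plain method** | $k\ge2$ | 0 | $\Theta(\eta^{-3}+\eta^{-4}/k)$ | $\Theta(\tau(\eta^{-3}+\eta^{-4}/k))$ |
| One-scalar algorithm | 1 | 1 | $O(\eta^{-3})$ | $O(\tau\eta^{-3})$ |
| Any estimator | 1 | any | $\Omega(\eta^{-3})$ | $\Omega(\tau\eta^{-3})$ |
| Discounted TD(0) | 1 | 0 | $O(\eta^{-3})$ | $O(\tau\eta^{-3})$ |

Our results have the following features.

- **A gap between the two settings.** A plain method needs on the order of $1/\eta$ chains to match the accuracy per sample that discounted TD gets from one chain.
- **A sharp constant.** Under i.i.d. sampling, no plain two-chain method improves on the leading term $2\eta^{-4}$ of the algorithm in [1]. This includes nonlinear methods.
- **No dependence on the choice of fixed point.** The quartic term persists if the method only has to solve the Bellman equation when an exact solution is representable.
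- **One scalar is enough.** It closes the gap with a single chain. The single-chain algorithm of [1] has the same asymptotic variance, which reverses the ranking suggested by the bounds in [1].
- **What the second chain provides.** If the dynamics may change while $\theta^*$ stays fixed, two chains are necessary. The double-chain algorithm is then optimal among all estimators, up to a logarithm.

The main contribution is the lower bounds for plain methods. The matching upper bounds and the cubic minimax bound use standard techniques.

## 2 Preliminaries

### 2.1 The Long-Term Average Reward

An *instance* consists of a finite state space $S$, an irreducible aperiodic transition matrix $P$, rewards with $|r(s)|\le1$, and features $\phi(s)\in\mathbb R^d$ with $\|\phi(s)\|\le1$. Let $\mu$ be the stationary distribution. A transition $z=(s,s')$ has law $\nu(s,s')=\mu(s)P(s,s')$. We write $\phi=\phi(s)$, $\phi'=\phi(s')$, $g=\mathbb E\,r$ and $w=\mathbb E\,\phi$.

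The relative value function $W^*$ is the unique solution of $r+PW-W=g\mathbf 1$ with $\mu^\top W=0$.

### 2.2 Linear Function Approximation

The fixed point of [1] is $\theta^*=A^{-1}b$, where

$$A=\mathbb E[\phi(\phi-\phi')^\top]+ww^\top,\qquad b=\mathbb E[(r-g)\phi].$$

Stationarity gives the gradient-splitting identity [1, 13]

$$\|x\|_A^2:=x^\top Ax=\tfrac12\mathbb E\big[((\phi'-\phi)^\top x)^2\big]+(w^\top x)^2 .$$

The condition number of [1] is $\eta_1=\min_{\|x\|=1}\|x\|_A^2$.

Throughout, $0<\eta\le1/64$. Let $\mathcal C(\eta)$ be the class of instances with $\eta_1\ge\eta$. Let $\mathcal R(\eta)\subset\mathcal C(\eta)$ be the *realizable* ones, where $W^*=\phi^\top\theta$ for some $\theta$. In that case $\theta=\theta^*$.

Since $\|b\|\le1$ and $\|\theta^*\|_A^2=b^\top\theta^*$, every instance in $\mathcal C(\eta)$ satisfies

$$\|\theta^*\|_A^2\le\|\theta^*\|\le1/\eta. \tag{2}$$

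We write $\Gamma_k=\eta^{-3}+\eta^{-4}/k$. The notation $O(\cdot)$ hides only absolute constants.

### 2.3 Markov Noise

At step $t$ the learner sees $k$ transitions $Z_t=(z_{t,1},\dots,z_{t,k})$, so $T$ steps use $N=kT$ transitions. Under *i.i.d. sampling*, the $Z_t$ are independent with law $\nu^{\otimes k}$. Under *Markov sampling*, they are the successive transitions of $k$ independent stationary chains.

For an integer $\tau\ge1$, let $\mathcal C(\eta,\tau)$ be the set of instances in $\mathcal C(\eta)$ with $\max_s\|P^\tau(s,\cdot)-\mu\|_1\le1/8$.

## 3 Algorithms

### 3.1 Plain Methods

A **plain $k$-chain method** is a recursion

$$\theta_{t+1}=\theta_t+\alpha_tH(\theta_t,Z_t),\qquad\theta_t\in\mathbb R^d,$$

where $H$ is continuously differentiable in $\theta$. The function $H$ may depend on $S,r,\phi,\eta,\tau$ and $k$, but not on $P$. The output may be the last iterate or an average of iterates.

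Let $h(\theta)=\mathbb E_{\nu^{\otimes k}}H(\theta,Z)$ and $B=-\nabla h(\theta^*)$. The method is **consistent** on a class if, on every instance of the class, $h(\theta^*)=0$ and all eigenvalues of $B$ have positive real part. This says that $\theta^*$ is a locally exponentially stable equilibrium of the mean dynamics.

For a consistent method define

$$\psi(Z)=B^{-1}H(\theta^*,Z),\qquad \Sigma=\lim_{T\to\infty}\frac kT\,\mathrm{Cov}\Big(\sum_{t<T}\psi(Z_t)\Big),\qquad\mathcal V=\operatorname{tr}\Sigma .$$

We call $\mathcal V$ the **asymptotic variance**, and write $\mathcal V_{\rm iid}=k\,\mathbb E\|\psi\|^2$ and $\mathcal V_{\rm M}$ for the two sampling models. For a method with auxiliary variables, we apply the same definitions to the joint recursion and keep the $\theta$-coordinates of $\psi$.

This is the usual measure of efficiency in stochastic approximation. If $H$ is affine in $\theta$ and $\alpha_t=(t+1)^{-\xi}$ with $1/2<\xi<1$, then the average $\bar\theta_T=\frac1T\sum_{t<T}\theta_t$ satisfies $\sqrt N(\bar\theta_T-\theta^*)\Rightarrow\mathcal N(0,\Sigma)$ [14, 15]. With stepsizes proportional to $1/t$, the limiting covariance of the last iterate is never smaller than $\Sigma$ [16]. These facts explain the definition, and our proofs do not use them.

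### 3.2 Double-Chain and Multi-Chain Algorithms

Let $\Delta_\theta(z)=r(s)+(\phi'-\phi)^\top\theta$ and $u_\theta(s)=r(s)+\phi^\top\theta$. Then

$$b-A\theta=\mathbb E[\Delta_\theta\phi]-\mathbb E[u_\theta]\,\mathbb E[\phi].$$

The double-chain algorithm of [1] and its symmetrized version for $k\ge2$ chains are

$$H_{\rm dc}=\Delta_\theta(z_1)\phi(s_1)-u_\theta(s_1)\phi(s_2),$$

$$H_k=\frac1k\sum_i\Delta_\theta(z_i)\phi(s_i)-\frac1{k(k-1)}\sum_{i\ne j}u_\theta(s_i)\phi(s_j).$$

Both have mean $b-A\theta$, so both are consistent on $\mathcal C(\eta)$. A related pairwise update for discounted problems appears in [17].

### 3.3 One-Scalar Algorithm

The single-chain algorithm of [1] tracks the vector $\mathbb E[\phi]$. It is enough to track the scalar $\mathbb E[u_\theta]$ instead:

$$\theta_{t+1}=\theta_t+\alpha_t\big(\Delta_{\theta_t}(z_t)-c_t\big)\phi(s_t),\qquad c_{t+1}=c_t+6\alpha_t\big(u_{\theta_t}(s_t)-c_t\big). \tag{3}$$

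This is the TD(0) recursion of [2], except that the scalar follows $r+\phi^\top\theta$ in place of $r$. Subtracting an empirical mean of the value estimate is also the idea of relative TD learning [18].

## 4 Main Results

### 4.1 Lower Bounds for Plain Methods

**Theorem 4.1 (Plain methods, i.i.d. sampling).**

1. *No plain one-chain method is consistent on the three-state tabular instances in $\mathcal R(\eta)$.*
2. *Let $k\ge2$. With the infimum over plain $k$-chain methods consistent on $\mathcal C(\eta)$,*
$$\max\Big\{\frac2{(k-1)\eta^4},\ \frac1{80\eta^3}\Big\}\le\inf_H\sup_{\mathcal C(\eta)}\mathcal V_{\rm iid}\le\frac2{(k-1)\eta^4}+\frac{26}{\eta^3}.$$
*The method $H_k$ satisfies the upper bound.*
3. *The double-chain algorithm satisfies $\mathcal V_{\rm iid}\le2\eta^{-4}+54\eta^{-3}$ on $\mathcal C(\eta)$.*

The next theorem shows that the mixing time multiplies the quartic term, as it does in (1).

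**Theorem 4.2 (Plain methods, Markov sampling).** *Let $\tau\ge2/\eta$. No plain one-chain method is consistent on $\mathcal C(\eta,\tau)$. For $k\ge2$, with the infimum over plain $k$-chain methods consistent on this class,*
$$\frac{\tau\,\Gamma_k}{416}\le\inf_H\sup_{\mathcal C(\eta,\tau)}\mathcal V_{\rm M}\le130\,\tau\,\Gamma_k .$$

One might hope to avoid these bounds by using a different projected Bellman equation. The next theorem rules this out under i.i.d. sampling. It also gives a finite-horizon bound.

**Theorem 4.3 (Plain methods, realizable instances).** *Let $k\ge2$. There is an instance in $\mathcal R(\eta)$ with four states and two features on which every plain $k$-chain method consistent on $\mathcal R(\eta)$ satisfies the following under i.i.d. sampling.*

1. *$\lambda_{\max}(\Sigma)\ge\Gamma_k/13000$.*
2. *Suppose $H$ is affine in $\theta$. Fix any $T\ge1$, any deterministic stepsizes, and any output $\hat\theta=\sum_{t=0}^T\lambda_t\theta_t$ with deterministic weights summing to one. Then for some $\theta_0$ with $\|\theta_0\|\le2/\eta$,*
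$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac12\min\Big\{\frac1{\eta^2},\ \frac{\Gamma_k}{13000\,N}\Big\}.$$

**Remark.** The proof uses consistency only on instances where $\mathbf 1$ is not in the span of the features. On these, $W^*$ is the only representable solution of the Bellman equation. The theorem therefore also covers methods that seek $W^*$ only up to an additive constant.

### 4.2 Convergence Results

**Theorem 4.4 (Matching upper bounds).** *Consider an instance in $\mathcal C(\eta)$. The finite-horizon bounds below assume i.i.d. sampling and $\|\theta_0\|\le2/\eta$.*

1. *The method $H_k$, with a suitable constant stepsize $\alpha=\Theta(\min\{1,k\eta\})$, satisfies*
$$\mathbb E\|\bar\theta_T-\theta^*\|^2=O\big(\Gamma_k/N+(k\eta\,\Gamma_k/N)^2\big).$$
2. *The one-scalar algorithm (3), with $c_0=0$ and a suitable $\alpha=\Theta(\eta)$, satisfies*
$$\mathbb E\|\bar\theta_T-\theta^*\|^2=O\big(1/(\eta^3N)+1/(\eta^3N)^2\big).$$
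*It is consistent, with $\mathcal V_{\rm iid}\le10(1+\|\theta^*\|)/\eta^2\le20\eta^{-3}$. On $\mathcal C(\eta,\tau)$ it has $\mathcal V_{\rm M}\le100\tau\eta^{-3}$. The single-chain recursion of [1], without its projections and with any fixed stepsize ratio, has the same $\Sigma$.*
3. *If $(1-\gamma)\lambda_{\min}(\mathbb E\,\phi\phi^\top)\ge\eta$, then discounted TD(0) satisfies the error and variance bounds of part 2 for its own fixed point, with a suitable $\alpha=\Theta(1)$.*

**Sample Complexity.** Take i.i.d. sampling, a target mean-square error $\epsilon\le1$, and $2\le k\le1/\eta$. By Theorems 4.3 and 4.4, the best affine plain method needs $\Theta(\epsilon^{-1}\eta^{-4}/k)$ transitions. The one-scalar algorithm and discounted TD need only $O(\epsilon^{-1}\eta^{-3})$. In terms of (1), an auxiliary scalar reduces $\|\theta^*\|^2$ to $\|\theta^*\|$, and no fixed number of chains can do so.

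### 4.3 Lower Bounds for Arbitrary Estimators

In the *drifting model*, the $Z_t\sim\nu_t^{\otimes k}$ are independent. Here $\nu_0,\nu_1,\dots$ come from any fixed sequence of instances in $\mathcal C(\eta)$ that share $S$, $r$, $\phi$ and $\theta^*$.

**Theorem 4.5 (Arbitrary estimators).** *Let $\hat\theta$ be any estimator.*

1. *From $N\ge1/\eta$ i.i.d. transitions, its worst-case mean-square error on $\mathcal C(\eta)$ is $\Omega(1/(\eta^3N))$. From one trajectory of length $N\ge\tau/\eta$, where $\tau\ge2/\eta$, its worst-case error on $\mathcal C(\eta,\tau)$ is $\Omega(\tau/(\eta^3N))$.*
2. *In the drifting model, its worst-case error is at least $\frac1{32}\min\{\eta^{-2},\,1/(k\eta^4N)\}$. If $k=1$, it is at least $\frac1{32}\eta^{-2}$ for every $N$.*

Part 1 shows that the rate of (3) cannot be improved.

For part 2, note that the proof of [1, Theorem 4.1] uses only the conditional mean of each step and a pathwise bound on its size. It therefore holds unchanged in the drifting model, where it gives $O(\log T/(\eta^4T))$ once $T/\log T\ge18/\eta^2$. So for this harder problem with $k=2$, the double-chain algorithm is minimax optimal up to a logarithm.

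### 4.4 Proof Idea

**Curvature.** Take two states $y=\pm1$ with $\phi=r=y$, stationary mean $m$, and flip probability about $\eta/2$. Then
$$\theta^*=\frac{1-m^2}{\eta+m^2}\approx\eta^{-1}-\eta^{-2}m^2 .$$
Near $m=0$, an algorithm with memory can average all its samples and then square, so the error in $m^2$ is of lower order. A plain method must in effect estimate $m^2$ without bias from each batch of $k$ samples. This has variance about $2/(k(k-1))$ per batch, which is then multiplied by $\eta^{-4}$. We make this precise by adapting Bhattacharyya's second-order information inequality [19] to estimating functions of Markov chains.

**Orientation.** The example above is realizable only at $m=0$, so Theorem 4.3 needs a different obstruction. We build instances where one coordinate of $\theta^*$ is determined mainly by the constraint $w^\top\theta^*=0$, and where that coordinate of $w$ is $\pm\Theta(\sqrt\eta)$.

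If an update barely reacts to this sign, then changing the sign flips one column of $B$. The sign of $\det B$ then changes, which stability forbids. So every single update must react to a signal of size $\sqrt\eta$, and this multiplies its variance by about $1/(k\eta)$. The difficulty resembles control with a gain of unknown sign [20].

## 5 Numerical Results

On the two-state example with $m=0$, the variances can be computed exactly. Let $F$ be the indicator that the first chain flips. The flips are independent Bernoulli$(\eta/2)$ variables under both sampling models.

The one-scalar algorithm has $\eta\psi=1-2F/\eta$, so $\mathcal V=(2-\eta)/\eta^3$. The double-chain algorithm has $\eta\psi=1-2F/\eta-(1+1/\eta)y_1y_2$. The process $y_1y_2$ is uncorrelated with the flips, and under Markov sampling its autocorrelation is $(1-\eta)^{2|t|}$. Hence

$$\mathcal V=\frac{2(2-\eta)}{\eta^3}+\frac{2(1+\eta)^2}{\eta^4}\times\begin{cases}1&\text{i.i.d.,}\\[2pt] \dfrac{1+(1-\eta)^2}{1-(1-\eta)^2}&\text{Markov.}\end{cases}$$

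**Table 2.** Asymptotic variances at $\eta=0.01$, rounded from the exact formulas.

| | i.i.d. | Markov |
|---|---|---|
| One-scalar algorithm | $1.99\times10^6$ | $1.99\times10^6$ |
| Lower bound for plain two-chain methods (Lemma B.1) | $2.02\times10^8$ | $2.02\times10^{10}$ |
| Double-chain algorithm | $2.08\times10^8$ | $2.03\times10^{10}$ |

This ordering agrees with the experiments in [1], where the single-chain algorithm has lower error than the double-chain algorithm on eleven of fifteen tasks.

## 6 Conclusion

Among methods as simple as discounted TD, average-reward evaluation with a fixed number of chains is harder by a factor of order $1/\eta$. The bound of [1] is the best possible for such methods, up to logarithms. Outside this class it can be improved by a factor of order $1/\eta$ and no more, and one scalar achieves the improvement.

Three questions remain open. Our Markov results for algorithms concern the asymptotic variance, and we do not give finite-horizon versions. They also assume $\tau\ge2/\eta$. Finally, the realizable lower bound is proved only for i.i.d. sampling.

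## Appendix A. Bounds on Markov Noise

Both lemmas in this section are standard. We write $Z=(\mathbf s,\mathbf s')$ with $\mathbf s,\mathbf s'\in S^k$. The chain on $S^k$ is irreducible because $P$ is irreducible and aperiodic.

**Lemma A.1.** *On $\mathcal C(\eta,\tau)$, every consistent method has $\mathcal V_{\rm M}\le5\tau\,\mathcal V_{\rm iid}$.*

*Proof.* If $\mu^\top f=0$, then Cauchy–Schwarz gives
$$(P^\tau f)(s)^2\le\tfrac18\sum_{s'}\big(P^\tau(s,s')+\mu(s')\big)f(s')^2 .$$
Averaging over $s\sim\mu$ shows that $P^\tau$ has norm at most $1/2$ on the mean-zero functions in $L^2(\mu)$. Since $P^\tau$ fixes constants and preserves their orthogonal complement, its $k$-fold tensor power has the same property.

For $t\ge1$, condition $\psi(Z_0)$ on its final state and $\psi(Z_t)$ on its initial state. This gives
$$|\mathbb E\,\psi(Z_0)^\top\psi(Z_t)|\le2^{-\lfloor(t-1)/\tau\rfloor}\,\mathbb E\|\psi\|^2 .$$
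Summing over $t$ yields $\mathcal V_{\rm M}\le(1+4\tau)\mathcal V_{\rm iid}$. ∎

**Lemma A.2.** *Let $d=1$. Suppose a function $U(Z)$ satisfies $\mathbb E[U\mid\mathbf s]=\bar U(\mathbf s)$ and $\mathbb E[U\mid\mathbf s']=\bar U(\mathbf s')$ for the same function $\bar U$. Then*
$$\mathcal V_{\rm iid}\ge\frac{k\,(\mathbb E\,\psi U)^2}{\mathbb EU^2},\qquad\mathcal V_{\rm M}\ge\frac{k\,(\mathbb E\,\psi U)^2}{\mathbb EU^2-\mathbb E\bar U^2}.$$

*Proof.* The first bound is Cauchy–Schwarz.

For the second, let $f$ solve the Poisson equation $f-P^{\otimes k}f=\mathbb E[\psi\mid\mathbf s]$, and put $Y=\psi+f(\mathbf s')-f(\mathbf s)$. The $Y(Z_t)$ are martingale differences. Their partial sums differ from those of $\psi(Z_t)$ by a bounded amount, so $\mathcal V_{\rm M}=k\,\mathbb EY^2$.

The assumption on $U$ gives $\mathbb E[U(f(\mathbf s')-f(\mathbf s))]=0$. Therefore $\mathbb E\,\psi U=\mathbb E\,YU=\mathbb E[Y(U-\bar U(\mathbf s))]$, and Cauchy–Schwarz finishes the proof. ∎

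## Appendix B. Analysis of Plain Methods

This section proves the lower bounds in Theorems 4.1 and 4.2. The upper bounds are proved in Appendix D.

Consider a smooth family of instances $\nu_a$ with score $\ell=\nabla_a\log\nu_a$. If a method is consistent on this family, then differentiating $h_a(\theta_a^*)=0$ gives

$$B\,\frac{\partial\theta_a^*}{\partial a}=\mathbb E\Big[H(\theta^*_a,Z)\sum_i\ell(z_i)^\top\Big]. \tag{4}$$

### B.1 Two Families of Instances

Let $\pi_{m,q}$ be the following law of a transition on $\{\pm1\}$:
$$\pi_{m,q}(y,-y)=\frac q4,\qquad\pi_{m,q}(y,y)=\frac{1+my}2-\frac q4 .$$
It defines a stationary chain with $\mathbb Ey=m$, $\mathbb E[y(y-y')]=q$, and second eigenvalue $1-q/(1-m^2)$. We always take $|m|\le1/4$.

**Family I.** The state is $y$, with $\nu_m=\pi_{m,q}$, $q=\eta$, and $r=\phi=y$. Then $A=\eta+m^2$ and $b=1-m^2$. The family lies in $\mathcal C(\eta)$, and
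$$\theta_m^*=\frac{1-m^2}{\eta+m^2}=\theta_0^*-\kappa m^2+o(m^2),\qquad\kappa=\frac{1+\eta}{\eta^2}.$$

**Family II.** Let $\tau\ge2/\eta$, $q=4/\tau$ and $p=4\eta-q$, so that $q\le2\eta\le p$. The state is $(x,y)\in\{\pm1\}^2$, with $\nu_m=\pi_{0,p}\otimes\pi_{m,q}$, $r=x$ and $\phi=(x+y)/2$. Then $A=\eta+m^2/4$ and $b=1/2$, so
$$\theta_m^*=\frac2{4\eta+m^2}=\theta_0^*-\kappa m^2+o(m^2),\qquad\kappa=\frac1{8\eta^2}.$$
After $\tau$ steps, the $\ell_1$ distance to stationarity is at most $2e^{-p\tau}+2e^{-q\tau}\le4e^{-4}<1/8$. The family therefore lies in $\mathcal C(\eta,\tau)$.

**Lemma B.1.** *Let $\varsigma=(1-q/2)^{-1}$. If a plain $k$-chain method is consistent on one of these families, then $k\ge2$, and at $m=0$,*
$$\mathcal V_{\rm iid}\ge\frac{2\kappa^2}{(k-1)\varsigma^2},\qquad\mathcal V_{\rm M}\ge\frac{2\kappa^2}{(k-1)(\varsigma^2-1)}.$$

*Proof.* In both families $\nu_m=\nu_0\cdot(1+mv)$, where $v(z)=\varsigma\,y\,\mathbb 1\{y'=y\}$. Under $\nu_0$ we have
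$$\mathbb Ev=0,\qquad\mathbb Ev^2=\varsigma,\qquad\mathbb E[v\mid s]=y,\qquad\mathbb E[v\mid s']=y'.$$

The derivative of $h_m(\theta)$ in $\theta$ is jointly continuous in $(m,\theta)$. By the mean value theorem, as $m\to0$,
$$0=h_m(\theta_m^*)=h_m(\theta_0^*)-(B+o(1))(\theta_m^*-\theta_0^*),$$
where $B$ and $\psi$ refer to $m=0$. Dividing by $B$ gives
$$\mathbb E_0\Big[\psi\prod_{i=1}^k\big(1+mv(z_i)\big)\Big]=-\kappa m^2+o(m^2).$$

The left side is a polynomial in $m$ of degree at most $k$, and $\kappa\neq0$. Hence $k\ge2$. Comparing coefficients of $m^2$ gives
$$\mathbb E_0[\psi U]=-\kappa,\qquad U=\sum_{i<j}v(z_i)v(z_j).$$
This $U$ satisfies the assumption of Lemma A.2 with $\bar U=\sum_{i<j}y_iy_j$. The summands are orthogonal, so $\mathbb EU^2=\binom k2\varsigma^2$ and $\mathbb E\bar U^2=\binom k2$. Lemma A.2 gives both bounds. ∎

**Lemma B.2.** *If a plain method is consistent on Family II, then at $m=\sqrt\eta$ it has $\mathcal V_{\rm iid}\ge1/(80\eta^3)$ and $\mathcal V_{\rm M}\ge\tau/(160\eta^3)$.*

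*Proof.* The score is $\ell=y\,\mathbb 1\{y'=y\}/(1+my-q/2)$. Its conditional mean given either endpoint is the function $\bar\ell(y)=y/(1+my)$ of that endpoint. Since $m\le1/8$ and $q\le1/32$,
$$\mathbb E\ell^2=\sum_y\frac1{2(1+my-q/2)}\le2,\qquad\mathbb E\ell^2-\mathbb E\bar\ell^2=\sum_y\frac{q/4}{(1+my-q/2)(1+my)}\le q .$$
Take $U=\sum_i\ell(z_i)$. By (4), $\mathbb E\,\psi U=\partial_m\theta_m^*=-\frac4{25}\eta^{-3/2}$. Now apply Lemma A.2 with $\mathbb EU^2\le2k$ and $\mathbb EU^2-\mathbb E\bar U^2\le kq$. ∎

### B.2 Proof of the Lower Bounds in Theorems 4.1 and 4.2

In Family I, $\kappa/\varsigma=(1+\eta)(1-\eta/2)/\eta^2\ge\eta^{-2}$. Lemmas B.1 and B.2 then give the lower bound in Theorem 4.1(2).

In Family II, $\varsigma^2-1\le2q=8/\tau$. Lemma B.1 excludes $k=1$ and gives $\mathcal V_{\rm M}\ge\tau/(256k\eta^4)$ at $m=0$. The larger of this bound and that of Lemma B.2 is at least $\tau\Gamma_k/416$. This is the lower bound in Theorem 4.2.

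It remains to prove Theorem 4.1(1), which is an instance of the convexity obstruction in [11]. Take $S=\{1,2,3\}$, tabular features, and $r=(1/2,0,0)$. For $(a,\beta)$ near $(1/3,1/9)$, let $\nu$ be the symmetric law with marginal $\mu=(a,1-2a,a)$ and
$$\nu(1,2)=\frac{a-\beta}2,\qquad\nu(2,3)=\frac\beta2,\qquad\nu(1,3)=0 .$$
The diagonal entries are positive.

At $(1/3,1/9)$, the matrix $A$ is $\mathbf 1\mathbf 1^\top/9$ plus a path Laplacian with weights $1/9$ and $1/18$. Thus $\eta_1\ge1/18$ there, and nearby instances lie in $\mathcal R(\eta)$.

We have $g=a/2$, and the Bellman equations at states 1 and 3 give
$$W^*(1)-W^*(2)=\frac{a-a^2}{a-\beta},\qquad W^*(2)-W^*(3)=\frac{a^2}\beta .$$
So $W^*$ equals $W^0=(1,0,-1)$ exactly when $\beta=a^2$.

Suppose a plain one-chain method is consistent. The map $(a,\beta)\mapsto h_{a,\beta}(W^0)$ is affine and vanishes on an arc of a parabola, so it vanishes identically. Off the parabola, $h_{a,\beta}$ therefore has two distinct zeros, $W^0$ and $W^*$. Both tend to $W^0$ as $(a,\beta)\to(1/3,1/9)$. Since $B$ is invertible at that point, this contradicts local uniqueness in the implicit function theorem. ∎

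## Appendix C. Analysis of the Realizable Case

### C.1 Proof of Theorem 4.3(1)

**Step 1: The instances.** Let $p=4\eta\le1/16$ and $\rho=p^2$. For a sign $\sigma=\pm1$, let $m=\sigma\sqrt p$ and $\tilde y=y-m$. The state is $(x,y)\in\{\pm1\}^2$, with $r=x$ and $\phi=(x,y)^\top/\sqrt2$.

The coordinate $y$ is a Markov chain with law $\pi_{m,q}$, where $q=\rho(1-p)$. Thus $\mathbb E[\tilde y'\mid s]=(1-\rho)\tilde y$. Given $s$, and independently of $y'$, the coordinate $x$ flips with probability
$$f(x,y)=\frac1{2a_1}\Big(1+a_2x\Big(\frac m{a_1}-\rho\tilde y\Big)\Big).$$
The parameter $a=(a_1,a_2)$ ranges over a small neighborhood of $a^0=(1/p,0)$.

Let $W=a_1x+a_2y$. Since $\mathbb E[x'-x\mid s]=-2xf$,
$$r+PW-W=x-\Big(x+\frac{a_2m}{a_1}-a_2\rho\tilde y\Big)-a_2\rho\tilde y=-\frac{a_2m}{a_1}.$$
The right side is constant, so it equals $g=\mathbb Ex$. It follows that $\mathbb EW=0$. Hence $W=W^*$ and $\theta^*=\sqrt2\,a$ for both signs.

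At $a^0$ we have $\nu=\pi_{0,p}\otimes\pi_{m,q}$ and $A=\frac12\operatorname{diag}(p,\,q+p)$, so $\eta_1=2\eta$. A small enough neighborhood therefore lies in $\mathcal R(\eta)$. The instance in the theorem is $\sigma=+1$, $a=a^0$.

**Step 2: The scores.** Stationarity gives
$$\mathbb E[x\tilde y]=\mathbb E[x'\tilde y']=(1-\rho)\Big(\Big(1-\frac1{a_1}\Big)\mathbb E[x\tilde y]+\frac{a_2\rho}{a_1}\mathbb E\tilde y^2\Big).$$
Every function of $y$ is affine in $\tilde y$. Solving the last equation therefore yields
$$\mathbb E[x\mid y]=a_2\Big(-\frac m{a_1}+\lambda\tilde y\Big),\qquad\lambda=\frac{\rho(1-\rho)/a_1}{\rho+(1-\rho)/a_1}\in[0,\rho].$$

The probability of a transition is the product of three factors: $\pi_{m,q}(y,y')$, $\frac12(1+x\,\mathbb E[x\mid y])$, and either $f$ or $1-f$. Differentiating its logarithm at $a^0$ gives the score $(\ell_1,\ \sigma\ell_2+\epsilon_\sigma)$, where

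| | $x'\ne x$ | $x'=x$ |
|---|---|---|
| $\ell_1$ | $-p$ | $p^2/(2-p)$ |
| $\ell_2$ | $0$ | $-2p^{3/2}x/(2-p)$ |
| $\epsilon_\sigma$ | $x\tilde y\,(\lambda-\rho)$ | $x\tilde y\,\big(\lambda+p\rho/(2-p)\big)$ |

The vector $\ell=(\ell_1,\ell_2)^\top$ depends only on $(x,x')$ and not on $\sigma$. Moreover,
$$\mathbb E\ell=0,\qquad\mathbb E\,\ell\ell^\top=\frac{p^3}{2-p}\operatorname{diag}(1,2)\preceq2p^3I,\qquad|\epsilon_\sigma|\le2p^2 .$$

Put $L=\sum_i\ell(z_i)$, $E_\sigma=\sum_i(0,\epsilon_\sigma(z_i))^\top$ and $J=\operatorname{diag}(1,-1)$. Let $\xi=H(\sqrt2a^0,Z)$, which is the same function for both signs. Subscripts $\pm$ refer to the two instances at $a^0$. Identity (4) gives
$$\sqrt2\,B_+=\mathbb E_+[\xi(L+E_+)^\top],\qquad\sqrt2\,B_-J=\mathbb E_-[\xi(L-E_-)^\top]. \tag{5}$$

**Step 3: The cubic term.** Let $\psi=B_+^{-1}\xi$. The first identity in (5) gives $\mathbb E_+[\psi_1L_1]=\sqrt2$. Since $\mathbb EL_1^2\le2kp^3$, Cauchy–Schwarz gives $\lambda_{\max}(\Sigma)\ge p^{-3}$. If $kp>1/5$, this also exceeds $1/(50kp^4)$.

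**Step 4: The quartic term.** Now assume $kp\le1/5$. Let $\Lambda=d\nu_-^{\otimes k}/d\nu_+^{\otimes k}$. It depends only on the $y$-coordinates, so it is independent of $L$. We have
$$\chi^2(\nu_-\|\nu_+)=\sum_y\frac{2p}{1+\sqrt p\,y-q/2}\le5p .$$
Hence $\mathbb E_+\Lambda^2\le e^{5kp}\le1+10kp\le3$.

Subtract the two identities in (5) and multiply by $B_+^{-1}$:
$$\sqrt2\,(I-B_+^{-1}B_-J)=\mathbb E_+[\psi U^\top],\qquad U=(1-\Lambda)L+E_++\Lambda E_- .$$

Consistency implies $\det B_+>0$ and $\det B_->0$. So the real matrix $B_+^{-1}B_-J$ has negative determinant, and therefore has a negative real eigenvalue. Let $\omega$ be a corresponding unit eigenvector. Then
$$\mathbb E_+[(\omega^\top\psi)(\omega^\top U)]\ge\sqrt2 .$$

On the other hand, independence and the triangle inequality in $L^2$ give
$$\big(\mathbb E_+(\omega^\top U)^2\big)^{1/2}\le\sqrt{10kp\cdot2kp^3}+2kp^2(1+\sqrt3)\le10kp^2 .$$
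By Cauchy–Schwarz, $\lambda_{\max}(\Sigma)\ge k\,\mathbb E_+(\omega^\top\psi)^2\ge1/(50kp^4)$.

For every $k$ we have thus shown
$$\lambda_{\max}(\Sigma)\ge\max\Big\{\frac1{64\eta^3},\ \frac1{12800\,k\eta^4}\Big\}\ge\frac{\Gamma_k}{13000}.\qquad∎$$

### C.2 Proof of Theorem 4.3(2)

We use the familiar trade-off between bias and variance for linear iterations. A scalar version appears, for example, in [21].

Write $\delta_t=\theta_t-\theta^*$ and $H(\theta_t,Z_t)=\xi(Z_t)-(B+\tilde B(Z_t))\delta_t$, where $\xi$ and $\tilde B$ have mean zero. Then
$$\delta_{t+1}=(I-\alpha_tB)\delta_t+\alpha_tn_t,\qquad n_t=\xi(Z_t)-\tilde B(Z_t)\delta_t .$$
Unrolling gives deterministic matrices $K$ and $K_t$ with
$$\hat\theta-\theta^*=K\delta_0+\sum_{t<T}K_tn_t .$$
This formula holds for any inputs $n_t$. The inputs $n_t\equiv B\delta_0$ keep $\delta_t$ constant, so $K+\sum_tK_tB=I$.

Let $\omega$ now be a top unit eigenvector of $\Sigma$, and take $\delta_0=\pm\omega/\eta$ with a uniformly random sign. By (2), $\|\theta_0\|\le2/\eta$.

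The $n_t$ are martingale differences. Also $\mathbb E\delta_t=0$ and $\delta_t$ is independent of $Z_t$, so $\mathbb E[n_t\mid Z_t]=\xi(Z_t)$. Orthogonality, Jensen's inequality and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E\|\hat\theta-\theta^*\|^2&\ge\frac{\|K\omega\|^2}{\eta^2}+\sum_{t<T}\mathbb E\|K_t\xi\|^2\\&\ge\frac{\|K\omega\|^2}{\eta^2}+\frac1T\,\mathbb E\|(I-K)\psi\|^2\\&\ge\frac{\|K\omega\|^2}{\eta^2}+\frac{\lambda_{\max}(\Sigma)}N\,\|(I-K)\omega\|^2 .\end{aligned}$$
Since $\|K\omega\|^2+\|(I-K)\omega\|^2\ge1/2$, the claimed bound holds on average over the sign. It therefore holds for one of the two signs. ∎

## Appendix D. Analysis of the Multi-Chain and One-Scalar Algorithms

### D.1 Variance Bounds

Fix $\theta$, and let $M=1+\|\theta\|_A^2$ and $\bar c=\mathbb Eu_\theta=g+w^\top\theta$. Define the mean-zero quantities
$$\tilde u=u_\theta-\bar c,\qquad\tilde\phi=\phi-w,\qquad\zeta=(\Delta_\theta-\bar c)\phi-(b-A\theta),\qquad\psi_0=A^{-1}(\zeta-\tilde u\,w).$$

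**Lemma D.1.** *On $\mathcal C(\eta)$ we have $\|A^{-1}\|\le1/\eta$, $\|A^{-1}w\|^2\le1/\eta$, and $\|Ax\|\le\sqrt3\|x\|_A$ for all $x$. Moreover,*
$$\mathbb E\Delta_\theta^2\le3M,\qquad\mathbb E\|\zeta\|^2\le\mathbb E(\Delta_\theta-\bar c)^2\le3M,$$
$$\mathbb E\tilde u^2\le(1+\|\theta\|)^2\le\frac{2M}\eta,\qquad\mathbb E\|\psi_0\|^2\le\frac{10M}{\eta^2}.$$

*Proof.* The bound on $A^{-1}$ follows from $x^\top Ax\ge\eta\|x\|^2$. For $x=A^{-1}w$ we have $\|x\|_A^2=w^\top x\le\|x\|_A$, so $\eta\|x\|^2\le\|x\|_A^2\le1$. For general $x$,
$$\|Ax\|\le\big(\mathbb E((\phi'-\phi)^\top x)^2\big)^{1/2}+|w^\top x|\le\sqrt3\|x\|_A .$$

The variable $(\phi'-\phi)^\top\theta$ has mean zero. So both it and $(\phi'-\phi)^\top\theta-w^\top\theta$ have second moment at most $2\|\theta\|_A^2$. Adding $r$ or $r-g$ shows that $\Delta_\theta$ and $\Delta_\theta-\bar c$ have $L^2$ norm at most $1+\sqrt2\|\theta\|_A\le\sqrt{3M}$.

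Next, $\zeta$ is the centered version of $(\Delta_\theta-\bar c)\phi$, and $|u_\theta|\le1+\|\theta\|$. Finally, the triangle inequality bounds the $L^2$ norm of $\psi_0$ by $(\sqrt3+\sqrt2)\sqrt M/\eta$. ∎

### D.2 Proof of the Upper Bounds in Theorems 4.1 and 4.2

Expanding $u_\theta(s_i)\phi(s_j)=(\bar c+\tilde u_i)(w+\tilde\phi_j)$ gives the Hoeffding decomposition [22]
$$H_k-(b-A\theta)=\frac1k\sum_i(\zeta_i-\tilde u_iw)-D,\qquad D=\frac1{k(k-1)}\sum_{i\ne j}\tilde u_i\tilde\phi_j . \tag{6}$$
The term $D$ is orthogonal to every function of a single transition, and
$$\mathbb E\|D\|^2=\frac{\mathbb E\tilde u^2\,\mathbb E\|\tilde\phi\|^2+\|\mathbb E\,\tilde u\tilde\phi\|^2}{k(k-1)}\le\frac{2(1+\|\theta\|)^2}{k(k-1)}. \tag{7}$$

At $\theta^*$, (2) gives $M\le1+\|\theta^*\|\le2/\eta$. Hence
$$\mathcal V_{\rm iid}(H_k)=\mathbb E\|\psi_0\|^2+k\,\mathbb E\|A^{-1}D\|^2\le\frac{20}{\eta^3}+\frac{2(1+\eta)^2}{(k-1)\eta^4}\le\frac2{(k-1)\eta^4}+\frac{26}{\eta^3}.$$
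This is at most $26\Gamma_k$, so Lemma A.1 gives $\mathcal V_{\rm M}(H_k)\le130\tau\Gamma_k$.

For the double-chain algorithm, at $\theta^*$,
$$H_{\rm dc}=\big(\Delta_1\phi_1-\mathbb E[\Delta\phi]-\tilde u_1w\big)-\bar c\,\tilde\phi_2-\tilde u_1\tilde\phi_2 .$$
The three terms are orthogonal. After multiplication by $A^{-1}$, their second moments are at most $10M/\eta^2$, $2M/\eta^2$ and $(1+1/\eta)^2/\eta^2$. Summing and multiplying by $k=2$ gives $\mathcal V_{\rm iid}\le2\eta^{-4}+54\eta^{-3}$. ∎

### D.3 Proof of Theorem 4.4

We use the following form of the averaging argument of [14]. Here $\mathbb E_t$ denotes expectation given the past.

**Lemma D.2.** *Let $x_{t+1}=x_t+\alpha X_t$ with $\|x_0\|\le5/\eta$, and let $\delta_t$ be the first $d$ coordinates of $x_t$. Suppose there are a function $Q(x)\ge\eta\|x\|^2$, a matrix $K$ with $\|K\|\le2/\eta$, and constants $L\ge1$ and $v\geq0$ such that*

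1. *$x_t^\top\mathbb E_tX_t\le-Q(x_t)/2$;*
2. *$\mathbb E_t\|X_t\|^2\le L\,(Q(x_t)+1/\eta)$;*
3. *$n_t=KX_t+\delta_t$ satisfies $\mathbb E_tn_t=0$ and $\mathbb E_t\|n_t\|^2\le v\,(Q(x_t)+1/\eta)$.*

*Then for $\alpha=1/(2L)$,*
$$\mathbb E\Big\|\frac1T\sum_{t<T}\delta_t\Big\|^2=O\Big(\frac v{\eta T}+\frac{vL}{\eta^2T^2}+\frac{L^2}{\eta^4T^2}\Big).$$

*Proof.* Conditions 1 and 2 give
$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-\frac\alpha2\mathbb EQ(x_t)+\frac\alpha{2\eta}.$$
Induction gives $\mathbb E\|x_t\|^2\le25/\eta^2$. Summing over $t$ gives $\frac1T\sum_{t<T}\mathbb EQ(x_t)\le100L/(\eta^2T)+1/\eta$. By condition 3,
$$\frac1T\sum_{t<T}\delta_t=\frac{K(x_0-x_T)}{\alpha T}+\frac1T\sum_{t<T}n_t .$$
The $n_t$ are orthogonal, so the two preceding bounds give the claim. ∎

Below, $\delta=\theta-\theta^*$. By (2), $M\le3(\|\delta\|_A^2+1/\eta)$.

**Part 1: The multi-chain algorithm.** Take $x=\delta$, $Q=\|\delta\|_A^2$ and $K=A^{-1}$. By (6), (7) and Lemma D.1, the conditions hold with
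$$L=\Theta\Big(1+\frac1{k\eta}\Big)=\Theta(\eta^3\Gamma_k),\qquad v=O\Big(\frac1{k\eta^2}+\frac1{k^2\eta^3}\Big)=O\Big(\frac{\eta\,\Gamma_k}k\Big).$$
Substituting these and $N=kT$ into Lemma D.2 proves part 1.

**Part 2: The one-scalar algorithm.** Let $e=c-g-w^\top\theta$ be the tracking error. The two update directions in (3) are
$$F=(\Delta_\theta-c)\phi=-A\delta-ew+\zeta-e\tilde\phi,\qquad G=u_\theta-c=-e+\tilde u .$$
Take $x=(\delta,e)$, so that $X=(F,\ 6G-w^\top F)$. Let $Q=\|\delta\|_A^2+e^2$. By Lemma D.1,
$$\begin{aligned}x^\top\mathbb E_tX&=-\|\delta\|_A^2-e\,w^\top\delta+e\,w^\top A\delta-(6-\|w\|^2)e^2\\&\le-\|\delta\|_A^2+3|e|\,\|\delta\|_A-5e^2\ \le\ -Q/2 .\end{aligned}$$
This proves condition 1, and it also proves consistency.

Lemma D.1 gives $\mathbb E_t\|F\|^2\le6M+2e^2$ and $\mathbb E_tG^2\le2M/\eta+e^2$. So condition 2 holds with $L=\Theta(1/\eta)$.

Define $K(X_1,X_2)=A^{-1}\big(X_1-w(X_2+w^\top X_1)/6\big)$. Then $\|K\|\le2/\eta$, and
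$$KX=A^{-1}(F-Gw)=-\delta+\psi_0-eA^{-1}\tilde\phi .$$
So condition 3 holds with $v=O(\eta^{-2})$. Lemma D.2 now gives the finite-horizon bound.

The identity $K\,\mathbb E_tX=-\delta$ shows that $K$ is the $\theta$-block of the inverse drift matrix in these coordinates. Hence $\psi=\psi_0$ at $\theta^*$. The bounds on $\mathcal V_{\rm iid}$ and $\mathcal V_{\rm M}$ follow from (2) and Lemmas D.1 and A.1.

The single-chain recursion of [1] has variables $(\theta,\hat w)$ and update direction $\big(\Delta_\theta\phi-u_\theta\hat w,\ \rho_0(\phi-\hat w)\big)$, where $\rho_0>0$ is the stepsize ratio. At $(\theta^*,w)$,
$$B=\begin{pmatrix}A&\bar cI\\0&\rho_0I\end{pmatrix}.$$
The $\theta$-block of $B^{-1}H$ is therefore $A^{-1}(\Delta_{\theta^*}\phi-u_{\theta^*}w-\bar c\,\tilde\phi)=\psi_0$, which gives the same $\Sigma$.

**Part 3: Discounted TD.** Replace $A$ by $\mathbb E[\phi(\phi-\gamma\phi')^\top]$ and $b$ by $\mathbb E[r\phi]$. Then $x^\top Ax\ge\eta\|x\|^2$, and (2) still holds. Stationarity gives
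$$\mathbb E((\phi-\gamma\phi')^\top x)^2=2x^\top Ax-(1-\gamma^2)\,\mathbb E(\phi^\top x)^2\le2x^\top Ax .$$
So the TD(0) direction has second moment at most $3M$. Lemma D.2 applies with $x=\delta$, $Q=\|\delta\|_A^2$, $K=A^{-1}$, $L=9$ and $v=9/\eta^2$. Also $\mathcal V_{\rm iid}\le3(1+\|\theta^*\|)/\eta^2$, and Lemma A.1 bounds $\mathcal V_{\rm M}$. ∎

## Appendix E. Proof of Theorem 4.5

We use Le Cam's two-point bound. Suppose two data laws $\mathbb P_0$ and $\mathbb P_1$ have scalar targets at distance $\vartheta$, and their total variation distance is at most $1/2$. Then the larger of the two mean-square errors is at least
$$\tfrac14\vartheta^2\int\min(d\mathbb P_0,d\mathbb P_1)\ge\vartheta^2/8 .$$

**Part 1.** In Family II take $m_0=\sqrt\eta$ and $m_1=m_0+\varepsilon$, with $0<\varepsilon\le\sqrt\eta$. The targets differ by
$$\vartheta=\frac{2(m_1^2-m_0^2)}{5\eta\,(4\eta+m_1^2)}\ge\frac\varepsilon{10\eta^{3/2}}.$$

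Under i.i.d. sampling, $\nu_{m_1}=\nu_{m_0}(1+\varepsilon\ell)$, where $\ell$ is the score in Lemma B.2. The Kullback–Leibler divergence of the data is thus at most $2N\varepsilon^2$. Take $\varepsilon^2=1/(4N)$.

Under Markov sampling, $y$ flips with probability $f_m=q/(2(1+my))$. The $\chi^2$ divergence between corresponding rows of the two transition matrices is
$$\frac{f_{m_0}\,\varepsilon^2}{(1+m_1y)^2(1-f_{m_0})}\le2q\varepsilon^2 .$$
Including the initial state, the Kullback–Leibler divergence is at most $2\varepsilon^2(1+Nq)\le10N\varepsilon^2/\tau$. Take $\varepsilon^2=\tau/(20N)$.

In both cases $\varepsilon\le\sqrt\eta$ and the divergence is at most $1/2$. Pinsker's inequality bounds the total variation distance by $1/2$, which proves part 1.

**Part 2.** Use Family I. Under $\mathbb P_0$, every step uses $\nu_0$. Under $\mathbb P_1$, each step uses $\nu_m$ or $\nu_{-m}$ according to an independent fair coin. Since $\theta_m^*=\theta_{-m}^*$, the law $\mathbb P_1$ is a mixture of admissible sequences with a common target. The worst-case error is therefore at least the error under $\mathbb P_1$.

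From $\nu_{\pm m}=\nu_0(1\pm mv)$ and $\mathbb Ev^2=\varsigma$,
$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\Big(\frac{(1+\varsigma m^2)^k+(1-\varsigma m^2)^k}2\Big)^T\le\cosh(k\varsigma m^2)^T\le e^{Tk^2\varsigma^2m^4/2}.$$
Take $m^2=\min\{\eta,\ 1/(k\sqrt T)\}$. Then $\chi^2\le1$, so the total variation distance is at most $1/2$. The targets differ by
$$\vartheta=\frac{(1+\eta)m^2}{\eta(\eta+m^2)}\ge\frac{m^2}{2\eta^2},$$
and $\vartheta^2/8$ gives the stated bound.

If $k=1$, then $\mathbb P_1=\mathbb P_0$ for every $m$, so we may take $m^2=\eta$. ∎
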